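# Meeting the Powers–Shoham criteria for stationary opponents: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham ask a learner in a known, fully observed two-player repeated game to approach three payoffs quickly: the best-response value against stationary opponents, the value of an undominated Nash equilibrium in self-play, and the security value against anyone. Their main theorem says that their algorithm, MetaStrategy, does so with error $\epsilon$ and failure probability $\delta$ after a number of rounds proportional to $(b/\epsilon)^3/\delta$, where $b$ is the payoff range. We show that the self-play claim is false: in a symmetric $5\times5$ game it fails for every parameter setting.

We give a short proof of all three guarantees for a different algorithm, which has no parameters. It needs $25n(b/\epsilon)^2/\delta$ rounds, where $n$ is the agent's number of actions, if copies share a numbering of players and actions. Otherwise it needs $46k(b/\epsilon)^2/\delta$ rounds, where $k$ is the number of outcomes. We also prove the other two guarantees for a suitably tuned MetaStrategy, and show that an opening script restores the third.

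## 1 Introduction

A good multi-agent learner should exploit simple opponents, cooperate with its own copies, and stay safe against everyone else. Powers and Shoham [11] made these demands precise in the following setting.

**Definition 1** *A stage game consists of finite action sets $A_1,A_2$ and payoff functions $u_1,u_2$ on the set $A_1\times A_2$ of outcomes. We let $k$ be the number of outcomes and $b$ the largest difference between two payoffs of the same player.*

The stage game is known and is played repeatedly. In each round the players move simultaneously, randomizing independently given the past, and then see each other's actions. An opponent is *stationary* if it uses the same mixed strategy in every round.

Theorem 1 of [11] asserts that MetaStrategy meets all three demands for stationary opponents. That statement cannot be proved as printed, because it is false (Theorem 2 below). The algorithm has to change.

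Our main result, Theorem 1, keeps all three demands, improves the dependence on $b/\epsilon$ from cubic to quadratic, and replaces the algorithm by a simpler one. The agent follows a fixed script until the opponent leaves it, and then uses regret matching. Self-play is deterministic, and the rest of the proof is a second-moment estimate. Theorem 3 gives a repair that retains MetaStrategy itself.

Sections 3 and 4 contain the complete proof of the main result. Section 5 concerns the original algorithm.

## 2 Previous work on the criteria

Powers and Shoham sketch part of the self-play argument and omit the rest of the proof, which they describe as a long application of Hoeffding's inequality. The survey [6] reports their self-play guarantee as established. Later algorithms in this line appear in [12, 13]. We have not consulted the full text of those two papers, and cannot say whether they revise the claim.

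The ingredients of our algorithm are known. Proposing a joint plan and falling back on learning goes back at least to AWESOME [4]. Schedules backed by a no-regret fallback appear in [2, 5, 10]. Pareto-efficient joint plans are used in [12, 13]. Recognizing a copy through actions that a simple opponent is unlikely to match is used in [3] and, as we recall, in [13]. Regret matching is due to Hart and Mas-Colell [8], and its analysis, reproduced below, is Blackwell's [1].

The closest and simplest argument we know is that of Loftin, Çelikok and Oliehoek [9]. Their agents play an agreed stage equilibrium until regret crosses a threshold, and then switch to multiplicative weights. They fix the horizon, tune the threshold to it, and invoke the maximal Azuma–Hoeffding inequality and the multiplicative-weights regret bound. Our proof needs no horizon, threshold or outside probabilistic result beyond Markov's inequality. Their approach has better dependence on $n$ and $\delta$, and gives low regret against all opponents, which the criteria do not require.

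## 3 The criteria

Fix $\epsilon>0$ and $0<\delta<1$. An agent *attains* $V$ if, for every $t>T_0$, its average payoff over the first $t$ rounds is at least $V-\epsilon$ with probability at least $1-\delta$. The time $T_0$ must be polynomial in $1/\epsilon$, $1/\delta$, $k$ and $b$. We write $u(x,y)$ for the agent's expected payoff when it plays $x$ and the opponent plays $y$.

**Property 1** *Against any stationary opponent $y$, the agent attains $V_{BR}=\max_x u(x,y)$.*

**Property 2** *In self-play, each copy attains $V_{selfPlay}$, its least payoff in a Nash equilibrium that no other Nash equilibrium Pareto dominates.*

**Property 3** *Against any opponent, the agent attains $V_{security}=\max_x\min_y u(x,y)$.*

Property 2 can be read as referring to equilibria of the stage game, or to equilibria of the repeated game with limit-average payoffs. All our results hold under both readings.

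Call a payoff pair *feasible* if it is a convex combination of the payoff pairs of outcomes. Any feasible pair that is coordinatewise at least a stage equilibrium payoff is an equilibrium payoff of the repeated game. Indeed, the players can follow a sequence of outcomes with that average, and revert to the stage equilibrium forever after a deviation [7].

From now on we rescale the agent's payoffs to lie in $[0,1]$, which replaces $\epsilon$ by $\epsilon/b$. The *shortfall* from $V$ of $m$ rounds with total payoff $U$ is $(mV-U)^+$. For a random variable $X$ we write $\|X\|=(\mathbb E X^2)^{1/2}$.

## 4 An algorithm

We first assume that copies share a numbering of players and actions, so that they make the same choices below. We remove this assumption after the proof.

**The target.** Let $v$ be the payoff pair of a stage equilibrium with the largest payoff sum. Among feasible pairs $w\ge v$, choose one with the largest sum.

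Then $v$ is an undominated stage equilibrium payoff. Also, no feasible pair dominates $w$, so $w$ is an undominated equilibrium payoff of the repeated game. Since an equilibrium pays each player at least its security value, player $i$ has
$$w_i\ge V_{selfPlay}\ \text{(under either reading)}\qquad\text{and}\qquad w_i\ge V_{security}.$$
Being undominated, $w$ lies on the boundary of the feasible polygon. It is therefore the payoff pair of a mixture $\lambda o+(1-\lambda)o'$ of two outcomes.

**The script.** In round $s$ the script prescribes $o$ if $\lfloor\lambda s\rfloor>\lfloor\lambda(s-1)\rfloor$, and $o'$ otherwise. The square rounds $s=j^2$ are overwritten by *tests*: each player takes its first action if $j$ is odd and its second if $j$ is even. A player with only one action takes that action.

```
Follow the script until the opponent deviates from it
Set R(a) = 0 for each own action a
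In every later round            (regret matching)
  Play a with probability proportional to max(R(a), 0)
    (uniformly if all these weights are zero)
  If a' was played and the opponent played c,
    add u(a,c) - u(a',c) to R(a), for each a
```

**Theorem 1** *This algorithm satisfies Properties 1–3 for all $\epsilon$ and $\delta$, with $T_0=25n(b/\epsilon)^2/\delta$, where $n$ is the agent's number of actions.*

*Proof.* The first $m$ rounds of the script contain $\lfloor\lambda m\rfloor$ copies of $o$ before overwriting, and at most $\sqrt m$ tests. They therefore pay player $i$ at least
$$mw_i-1-\sqrt m. \tag{1}$$
In self-play nobody deviates, so (1) gives Property 2 with certainty once $t>4/\epsilon^2$.

For Property 3 let $V=V_{security}$, and for Property 1 let $V=V_{BR}$. In the latter case we may assume that the opponent has at least two actions, since otherwise $V_{BR}=V_{security}$. Let $\tau\le\infty$ be the round of the first deviation. Split the first $t$ rounds into the first $\sigma=\min(\tau,t)$ and the remaining $m=t-\sigma$, with shortfalls $S'$ and $S''$ from $V$.

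*The script: $\|S'\|\le3\sqrt t$.* At most one of the first $\sigma$ outcomes departs from the script. For Property 3, (1) thus gives $S'\le2+\sqrt\sigma\le3\sqrt t$.

For Property 1, a stationary opponent $y$ passes two consecutive tests with probability $y(1)y(2)\le1/4$. Hence $\Pr(\tau>4j^2)\le4^{-j}$, and
$$\mathbb E\tau\le\sum_{j\ge0}(8j+4)4^{-j}=\tfrac{80}{9}<9.$$
As $S'^2\le\sigma^2\le t\tau$, the bound follows.

*Regret matching: $\|S''\|\le2\sqrt{nt}$.* Condition on the first $\sigma$ rounds, so that $m$ is fixed. Let $R^+$ be the positive part of the vector $R$, and $|R^+|$ its Euclidean length. Consider one round, with mixed strategy $p$ and increment $r\in[-1,1]^n$ of $R$. Since $R^+$ is a multiple of $p$, every opponent action $c$ satisfies
$$\sum_aR^+(a)\,\bigl(u(a,c)-u(p,c)\bigr)=0.$$
So $\langle R^+,r\rangle$ has mean zero given the past. Moreover,
$$|(R+r)^+|^2\le|R^++r|^2\le|R^+|^2+2\langle R^+,r\rangle+n.$$
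After $m$ rounds, therefore, $\mathbb E|R^+|^2\le nm$.

Let $c_1,\dots,c_m$ be the opponent's actions in these rounds. By the definition of $R$, the agent earns at least $\sum_su(x,c_s)-|R^+|$ for every mixed strategy $x$. For Property 3, take $x$ maximin, so the sum is at least $mV$. For Property 1, take $x$ a best response to $y$, so the sum has mean $mV$ and variance at most $m/4$. In both cases $\|S''\|\le\sqrt{nt}+\sqrt t/2\le2\sqrt{nt}$.

The total shortfall $S\le S'+S''$ thus has $\|S\|\le5\sqrt{nt}$. By Markov's inequality,
$$\Pr(S\ge\epsilon t)\le\frac{25n}{\epsilon^2t}<\delta\qquad\text{for }t>T_0.\qquad\square$$

**Without a shared numbering.** A short opening can create one. For $\max(|A_1|,|A_2|)$ rounds each copy plays through all its actions, repeating the last if necessary. Actions are then numbered by first appearance. If the opponent fails to show all its actions, the agent goes straight to regret matching.

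The player with more actions becomes player 1. If the counts are equal (and the game is not $1\times1$), each copy chooses action 1 or 2 by a fair coin until the two players' action numbers differ. The one with the smaller number becomes player 1.

Against any opponent each toss ends this phase with probability at least $1/2$, so the opening has expected length at most $k+2\le3k$. As in the bound on $S'$, it adds at most $\sqrt{3kt}$ to $\|S\|$. Since $(5+\sqrt3)^2<46$, all three properties hold with $T_0=46k(b/\epsilon)^2/\delta$.

**Dependence on the size of the game.** The bound in [11] displays no factor depending on $k$, but for any algorithm its constant must contain one. To see this, let the agent choose a string $a\in\{0,1\}^{2t}$ and the opponent a pair $(i,\beta)$, with payoff 1 if $a_i=\beta$ and 0 otherwise. Given a string $z$, let the opponent play $(i,z_i)$ with $i$ uniform, so that $V_{BR}=1$.

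In each of the first $t$ rounds, $i$ is new with probability at least $1/2$. For uniformly random $z$ the expected average payoff is therefore at most $3/4$. For some $z$, then, the average reaches $7/8$ with probability at most $6/7$. So $\epsilon=\delta=1/8$ forces $T_0\ge t$, and $t$ was arbitrary.

## 5 Results for the original algorithm

MetaStrategy [11] is built from four strategies:

- $BR_\eta(\pi)$ maximizes the opponent's payoff among the mixed strategies within $\eta$ of a best response to $\pi$.
- *BullyMixed* is a mixed strategy $x$ that maximizes the agent's payoff when the opponent answers with its own $BR_0(x)$.
- *Maximin* guarantees $V_{security}$ in expectation.
- *BestResponse* is a best response to the opponent's empirical distribution over the last $H$ rounds.

It plays BullyMixed for $\tau_1$ rounds. During the next $\tau_2$ rounds it may switch to $BR_{\epsilon_2}$ of the opponent's empirical distribution, by a rule with parameters $p,H,\epsilon_1$.

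At time $\tau_0=\tau_1+\tau_2$ it compares the opponent's empirical distributions over the first and the last $\tau_1$ rounds. If their distance is below $\epsilon_3$, it sets *bestStrategy* to $BR_{\epsilon_2}(d)$, where $d$ is the empirical distribution over all $\tau_0$ rounds. Otherwise *bestStrategy* is BullyMixed or BestResponse.

It then plays in blocks of $\tau_3$ rounds. A block uses Maximin if the average payoff since time $\tau_0$ is below $V_{security}-\epsilon_0$, and *bestStrategy* otherwise.

Neither $\tau_0$ nor the distance is defined in [11]. We take $\tau_0$ as above and the $\ell_1$ distance. The next theorem does not depend on these choices, and uses unscaled payoffs.

| | $D$ | $Y$ | $E$ | $N$ | $M$ |
|---|---|---|---|---|---|
| $D$ | 0, 0 | 6, 1 | 0, 1 | 0, 0 | 0, 0 |
| $Y$ | 1, 6 | 1, 1 | 0, 7 | 0, 0 | 0, 0 |
| $E$ | 1, 0 | 7, 0 | 1, 1 | 1, 0 | 1, 0 |
| $N$ | 0, 0 | 0, 0 | 0, 1 | 5, 5 | 8, 4 |
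| $M$ | 0, 0 | 0, 0 | 0, 1 | 4, 8 | 0, 0 |

Figure 1: A symmetric game in which MetaStrategy fails in self-play. Each cell lists the row player's payoff first.

**Theorem 2** *In the game of Figure 1, $V_{selfPlay}$ is 5 under the stage reading and 4 under the repeated reading. For every parameter setting, the average payoffs of two copies of MetaStrategy always sum to at most 7. Hence Property 2 fails for $\epsilon=\delta=1/4$, whatever $T_0$ is.*

*Proof.* Action $D$ is strictly dominated by $E$. Action $M$ is never a best response: $N$ beats it if the opponent puts weight on $N$, and $E$ beats it otherwise. Action $E$ beats $Y$ against everything except the pure strategy $D$.

So stage equilibria use only $E$ and $N$, and pay each player at most 5. As $(N,N)$ is an equilibrium, the stage value is 5.

Every feasible pair is weakly dominated by a point of the segment from $(4,8)$ to $(8,4)$. Every point of that segment is a repeated-game equilibrium payoff, by reversion to $(E,E)$. So the repeated value is 4.

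Let $C=\{D,Y,E\}$. We check that a copy stays in $C$ as long as its opponent has done so.

- BullyMixed is $D$. Committing to $D$ draws the answer $Y$ and earns 6. Any other commitment draws an answer supported on $\{E,N\}$ and earns at most 5.
- Maximin is $E$. It guarantees 1, and every other action earns 0 against $E$.
- Against a distribution on $C$, actions $N$ and $M$ earn 0 while $E$ earns at least 1. So BestResponse stays in $C$.
- Against a distribution $\pi$ on $C$, moving weight from $N$ or $M$ to $Y$ does not lower the agent's payoff and strictly raises the opponent's. So $BR_\eta(\pi)$ stays in $C$ for every $\eta\ge0$.

By induction, self-play never leaves $C\times C$, where the payoffs sum to at most 7. Property 2 with $\epsilon=\delta=1/4$ would give both copies at least $3.75$ with probability at least $1/2$, a contradiction. $\square$

The sketch in [11] breaks at its last step, which claims $V_{selfPlay}$ for both agents. An optimal commitment pays the committing player at least as much as any stage equilibrium [14], but the player who yields has no such guarantee. Here the yielding player receives 1.

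The other two claims of the original theorem are true. We return to payoffs in $[0,1]$, and assume $\epsilon\le1$, the other case being trivial.

**Theorem 3** *Let $\gamma=\epsilon/11$ and $L=\lceil12k/(\gamma^2\delta)\rceil$. Run MetaStrategy with $\tau_1=L$, $1\le\tau_2,\tau_3\le L$, $\epsilon_2=\gamma$, $\epsilon_3=2\gamma$, $\epsilon_0=3\gamma$ and any $p,H,\epsilon_1$. It satisfies Properties 1 and 3 with $T_0=L/\gamma$, which is $O(k(b/\epsilon)^3/\delta)$ in the original units. If it replaces regret matching in the algorithm of Section 4 (with a shared numbering), all three properties hold with the same $T_0$.*

*Proof.* We show that, for every $t$, the shortfall of MetaStrategy is at most $5\gamma t+5L$ with probability at least $1-\delta/2$. The first $\tau_0$ rounds cost at most $2L$.

Let $Z_m$ be the sum, over the $m$ rounds after $\tau_0$, of the payoff minus its conditional mean given the past. This is a martingale whose increments have variance at most $1/4$. Kolmogorov's maximal inequality gives $\Pr(\max_{m\le q}|Z_m|\ge h)\le q/(4h^2)$. Take $q=2^{j+1}L$ and $h=\gamma2^jL$, and sum over $j\ge0$. Except with probability $1/(\gamma^2L)\le\delta/4$,
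$$|Z_m|<\gamma m\ \text{ for all }m\ge L,\qquad\text{and so}\qquad|Z_m|\le\gamma m+L\ \text{ for all }m.$$
Assume this event.

*Property 3.* Consider the last block begun by round $t$ that uses *bestStrategy*, or the first block if there is none. The preceding blocks cost at most $3\gamma t$, by the rule that selected it. The block itself costs at most $L$. All later blocks use Maximin, so they cost at most a difference of two values of $Z$, hence at most $2\gamma t+2L$. The total is at most $5\gamma t+5L$.

*Property 1.* An empirical distribution $d'$ of at least $L$ draws from $y$ satisfies $\mathbb E|d'-y|_1^2\le k/L$, by Cauchy–Schwarz. So, except with probability $\delta/4$, all three distributions used at time $\tau_0$ are at distance less than $\gamma$ from $y$. Then *bestStrategy* is $BR_\gamma(d)$. Replacing $d$ by $y$ changes any expected payoff by at most $\gamma/2$, so this strategy earns at least $V_{BR}-2\gamma$ in expectation.

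Every later round thus has conditional mean at least $V_{security}-2\gamma$. Since $|Z_m|<\gamma m$ for $m\ge L$, Maximin is used in at most $L+\tau_3\le2L$ rounds. The shortfall is at most $2L+2L+2\gamma t+(\gamma t+L)$, as required.

For $t>L/\gamma$ the bound $5\gamma t+5L$ is below $10\gamma t$, which proves the first claim. With the script in front, apply this bound conditionally on the first $\sigma$ rounds. Those rounds add $S'$, and $\Pr(S'\ge\gamma t)\le9/(\gamma^2t)\le\delta/2$. The total shortfall is then below $11\gamma t=\epsilon t$ with probability at least $1-\delta$. Property 2 again follows from (1). $\square$

## 6 Conclusions and Future Work

MetaStrategy, suitably tuned, has two of the three properties claimed for it, and no tuning gives it the third. All three can be obtained by a script with occasional tests followed by regret matching, with a proof that uses only second moments.

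The criteria count rounds rather than computation, and so do our theorems. Our script needs a stage equilibrium of largest total payoff, whereas the components of MetaStrategy can be found by linear programming. We leave open whether the three properties can be met with polynomial computation as well.

## References

[1] Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

[2] Brown, W., Schneider, J., & Vodrahalli, K. (2023). Is learning in games good for the learners? In *Advances in Neural Information Processing Systems 36*. arXiv:2305.19496.

[3] Chakraborty, D. & Stone, P. (2010). Convergence, targeted optimality, and safety in multiagent learning. In *Proceedings of ICML*.

[4] Conitzer, V. & Sandholm, T. (2003). AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. In *Proceedings of ICML*, pp. 83–90.

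[5] Crippa, L., Gur, Y., & Light, B. (2022). Equilibria in repeated games under no-regret with dynamic benchmarks. arXiv:2212.03152.

[6] DiGiovanni, A. & Zell, E. (2021). Survey of self-play in reinforcement learning. arXiv:2107.02850.

[7] Friedman, J. (1971). A non-cooperative equilibrium for supergames. *Review of Economic Studies*, 38:1–12.

[8] Hart, S. & Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150.

[9] Loftin, R., Çelikok, M. M., & Oliehoek, F. A. (2023). Towards a unifying model of rationality in multiagent systems. arXiv:2305.18071.

[10] Monnot, B. & Piliouras, G. (2017). Limits and limitations of no-regret learning in games. *Knowledge Engineering Review*, 32:e21.

[11] Powers, R. & Shoham, Y. (2004). New criteria and a new algorithm for learning in multi-agent systems. In *Advances in Neural Information Processing Systems 17*, pp. 1089–1096.

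[12] Powers, R. & Shoham, Y. (2005). Learning against opponents with bounded memory. In *Proceedings of IJCAI*, pp. 817–822.

[13] Powers, R., Shoham, Y., & Vu, T. (2007). A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning*, 67:45–76.

[14] von Stengel, B. & Zamir, S. (2010). Leadership games with convex strategy sets. *Games and Economic Behavior*, 69(2):446–457.
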